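# The cost of nearly maximizing the number of unused bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the differential ratio, bin-packing asks for as many unused bins as possible. We determine the cost of guaranteeing ratio $1-\epsilon$ for algorithms that, like first-fit-decreasing, only compare two items and test whether a set of items fits in a bin. We first consider lists of $n$ items whose optimum leaves at least $\lfloor n/2\rfloor$ bins unused. On these lists, the best ratio attainable with polynomially many tests is $1-2^{-\Theta(\sqrt{\log n})}$. Hence polynomial algorithms of this kind must sometimes waste $n^{1-o(1)}$ bins. Next, we consider arbitrary lists of $n\ge 1/\epsilon+2$ items, for small $\epsilon$. Here the number of tests needed is of order $n\log(1/\epsilon)+2^{1/\epsilon}$, up to a factor polynomial in $1/\epsilon$ in the second term. These lower bounds are unconditional and hold for randomized algorithms. Finally, the matching algorithm is a deterministic approximation scheme running in time $O(n\log(1/\epsilon))+2^{O(1/\epsilon)}$. Under the exponential time hypothesis, the order of this exponent is optimal among all deterministic schemes.

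## 1 Introduction

An instance of bin-packing is a list $L$ of $n$ items with rational sizes in $(0,1]$, to be placed in bins of capacity 1. Let $\beta(L)$ be the optimal number of bins and $\lambda_{\mathtt A}(L)$ the number used by an algorithm $\mathtt A$. The worst solution uses $n$ bins, so an optimal one leaves $u(L)=n-\beta(L)$ of them unused. The *differential ratio* of $\mathtt A$ on $L$ is
$$\delta_{\mathtt A}(L)=\frac{n-\lambda_{\mathtt A}(L)}{u(L)},$$
with value 1 if $u(L)=0$. Thus $\mathtt A$ achieves ratio $1-\epsilon$ on $L$ when $\lambda_{\mathtt A}(L)\le\beta(L)+\epsilon u(L)$.

Demange, Monnot and Paschos [4] showed that first-fit has ratio $1/2$ and that first-fit-decreasing has ratio $3/4$. The latter guarantee improves to $7/9$ as $u(L)$ tends to infinity. They also observed that exhaustive search, applied when $u(L)$ is small, turns an asymptotic guarantee into an almost equal absolute one. In [3] they obtained a differential approximation scheme. Every fixed ratio below 1 is therefore attainable, and what limits further improvement is its cost.

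The best running times we know of follow by combining existing results. Hoberg and Rothvoss [8], improving on Karmarkar and Karp [14], use $\beta+O(\log\beta)$ bins in randomized polynomial time. After a simple reduction (lemma 1 below), this settles all lists except those with $u(L)=O(\epsilon^{-1}\log\epsilon^{-1})$. On these, linear grouping [6] and dynamic programming take time $2^{O(\epsilon^{-1}\log\log\epsilon^{-1})}$. A polynomial algorithm with constant additive error would remove the last factor in the exponent, but a recent preprint [15] rules this out unless $\mathbf P=\mathbf{NP}$. We remove the factor by another route.

The algorithms of [8, 14] compute with the item sizes, whereas first-fit-decreasing needs much less information. We prove that this difference imposes limits of its own, and we give algorithms that reach them.

## 2 About fit-test algorithms

A set of items *fits* if its total size is at most 1.

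**Definition 1.** A *fit-test algorithm* knows $n$ and accesses the list only through two kinds of *tests*. A *comparison* asks whether one item is at most as large as another. A *fit test* asks whether a given set of items fits. All other computation is unrestricted. ∎

The algorithms FF, FFI and FFD of [4] are of this kind. So are algorithms that use such tests to backtrack, exchange items or repack bins. Best-fit is not, since it compares the loads of two bins.

Our algorithms are deterministic, and we charge unit time for adding or comparing sizes. Our lower bounds on tests also cover randomized algorithms. Such an algorithm must achieve the stated ratio with probability at least $1/2$ on each list, and we count its worst-case number of tests. Logarithms are to base 2, and $0<\epsilon\le1/2$.

**Definition 2.** A list of $n$ items is *rich* if $u(L)\ge\lfloor n/2\rfloor$. ∎

The purpose of this paper is to establish the following bounds for fit-test algorithms. The first two rows hold for small $\epsilon$ and for $n$ at least a fixed polynomial in $1/\epsilon$. In the last row, the constants depend on the degree of the polynomial.

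| | rich lists | arbitrary lists |
|---|---|---|
| tests necessary and sufficient for ratio $1-\epsilon$ | $\Theta(n\log\frac1\epsilon)+2^{\Theta(\log^2(1/\epsilon))}$ | $\Theta(n\log\frac1\epsilon)+2^{1/\epsilon\pm O(\log(1/\epsilon))}$ |
| time achieved | $O(n\log\frac1\epsilon)+2^{O(\log^2(1/\epsilon))}$ | $O(n\log\frac1\epsilon)+2^{O(1/\epsilon)}$ |
| best ratio in polynomial time | $1-2^{-\Theta(\sqrt{\log n})}$ | $1-\Theta(1/\log n)$ |

## 3 Hidden bins and preliminary results

We order items by size and break ties by their position in the list. A set $X$ is *dominated* by a set $Y$ if some injection maps each item of $X$ to an item of $Y$ that is at least as large. A set dominated by a fitting set also fits.

Given disjoint groups of items $G_1,\dots,G_d$, a *pattern* is an integer vector $a$ with $0\le a_i\le|G_i|$ such that the set formed by the $a_i$ largest items of each $G_i$ fits. One test decides whether $a$ is a pattern. If it is, every set consisting of at most $a_i$ items of each $G_i$ fits.

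By repeated linear-time selection [2], $m$ items can be cut into $d\ge2$ consecutive groups of prescribed cardinalities in time $O(m\log d)$.

**Lemma 1.** *In time $O(n)$, a fit-test algorithm can find a sublist $K$ of $m$ items with $u(K)=u(L)$ and $u(L)\le m\le4u(L)$.*

**Proof.** Let $y_1\le\dots\le y_n$ be the items. Let $s$ be the largest index such that $\{y_s,y_{s+1}\}$ fits, or 0 if there is none. Pairing the $s+1$ smallest items gives $u(L)\ge s/2$. No two of $y_{s+1},\dots,y_n$ fit together, so $u(L)\le s$.

In an optimal packing, at most $2u(L)$ items share their bin with another item. By exchanges with items that are alone, we may assume that these are the smallest items. So the $m=\min\{n,2s\}$ smallest items form a suitable $K$.

We find $s$ by bisection and selection. Each step retains about half of the items, so the total time is $O(n)$. ∎

We call $K$ the *kernel*. Giving every other item its own bin turns a packing of $K$ into $\beta(K)+x$ bins into a packing of $L$ into $\beta(L)+x$ bins.

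Our two main lower bounds rest on the next lemma. Hiding one feasible set from an oracle is a classical device, used for the knapsack problem by Hausmann, Kannan and Korte [7]. Here the set must remain hidden even when every item has many copies.

**Lemma 2.** *Let $w_1<\dots<w_d$ be positive integers with sum $P$, and let $W$ and $N$ be positive integers. Let $\mathcal F$ be a non-empty family of subsets of $\{1,\dots,d\}$ such that, for every $S\in\mathcal F$ and every $a\in\{0,\dots,N\}^S$,*
$$\sum_{i\in S}a_iw_i=W\iff a_i=1\text{ for all }i\in S.\tag{1}$$
*For every $n\ge N(d+2)$ there are $n$-item lists $L_S$, $S\in\mathcal F$, with $u(L_S)=Nd$ and the following property. A fit-test algorithm that packs each $L_S$ into fewer than $\beta(L_S)+N/(3P)$ bins makes at least $|\mathcal F|/2-1$ fit tests in the worst case.*

**Proof.** Scale the capacity to $C=3P+1/2$, and put $\eta=1/(6P)$. The list $L_S$ contains, in an order independent of $S$:

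- for each $i$, $N$ *light* items of type $i$, of size $w_i$ if $i\in S$ and $w_i+\eta$ otherwise;
- $N$ items of type $A$, of size $C-W$;
- $N$ items of type $B$, of size $C-(P-W+1/2)$;
- $n-N(d+2)$ items of size $C$.

Since $W\le P$, the items that are not light exceed $C/2$. Those of size $C$ fit only alone. The outcome of every comparison is independent of $S$.

For a set $T$ of light items, let its *weight* $w(T)$ be the sum of the corresponding integers $w_i$. If $w(T)\le3P$, then $T$ has at most $3P$ items, and its size exceeds $w(T)$ by at most $1/2$. Consequently:

- $T$ alone fits if and only if $w(T)\le3P$;
- $T$ fits with an item $B$ if and only if $w(T)\le P-W$;
- $T$ fits with an item $A$ if and only if either $w(T)<W$, or $w(T)=W$ and all types in $T$ belong to $S$.

By (1), the last alternative means that $T$ consists of one item of each type in $S$. Call such a set, together with an item $A$, an *$S$-bin*.

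Using $N$ such bins, and giving each item $B$ one light item of every other type, we obtain $u(L_S)=Nd$. In a packing without an $S$-bin, the bins of the items $A$ and $B$ hold weight at most
$$N(W-1)+N(P-W)=NP-N.$$
The remaining weight needs at least $N/(3P)$ further bins. So a successful output contains an $S$-bin. Such an output is infeasible for every $L_{S'}$ with $S'\ne S$.

Suppose the algorithm makes at most $\tau$ fit tests, and fix its random choices. Run it for at most $\tau$ fit tests with the answers above, except that an item $A$ with weight exactly $W$ is always declared not to fit. This run does not depend on $S$, and it tests an $S$-bin for at most $\tau$ sets $S$. For all other $S$ it coincides with the run on $L_S$, and its output succeeds for at most one of them. Averaging over the random choices gives $(\tau+1)/|\mathcal F|\ge1/2$. ∎

The term $n\log(1/\epsilon)$ has a simpler cause: a good packing approximately sorts the list.

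**Theorem 1.** *Let $\epsilon\le1/100$ and $n\ge1/\epsilon+2$. A fit-test algorithm achieving ratio $1-\epsilon$ on all rich $n$-item lists makes $\Omega(n\log(1/\epsilon))$ tests in the worst case.*

**Proof.** Put $q=\lfloor n/2\rfloor$, so that $2\epsilon q\ge1$. Fix $1/3<a_1<\dots<a_q<1/2$. For a permutation $\pi$, consider the list
$$1-a_1,\dots,1-a_q,\ a_{\pi(1)},\dots,a_{\pi(q)},$$
with an extra item of size 1 if $n$ is odd. It has $u=q$, and no bin holds three items.

A packing of ratio $1-\epsilon$ leaves at most $2\epsilon q$ of the items $1-a_j$ alone. Put $f(i)=j$ when the item in position $q+i$ is packed with $1-a_j$. Extend $f$ to a permutation by a rule depending only on the output. Then $\pi(i)\le f(i)$ for all but $2\epsilon q$ indices. Since $\sum_i(f(i)-\pi(i))=0$, we get $\sum_i|f(i)-\pi(i)|\le4\epsilon q^2$.

One output therefore succeeds for at most
$$2^q\binom{\lfloor4\epsilon q^2\rfloor+q}{q}\le\bigl(2e(4\epsilon q+1)\bigr)^q\le(12e\epsilon q)^q\le(89\epsilon)^q\,q!$$
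permutations. With its random choices fixed, an algorithm making at most $\tau$ tests has at most $2^\tau$ outputs. Hence $2^\tau(89\epsilon)^q\ge1/2$, which proves the claim. ∎

## 4 Rich lists

Put $k=\lceil20/\epsilon\rceil$ and suppose that $u(L)\ge k^2$. Call a non-negative integer vector *sparse* if its entries sum to at most $k$ and at most $3\log(k+1)$ of them are non-zero.

The following algorithm is the linear grouping method of [6], restricted to sparse patterns. The exchange argument justifying the restriction comes from Eisenbrand and Shmonin [5]; see also [10]. We apply it to rounded dual prices, because the sizes cannot be rounded to a coarse grid.

```
BEGIN /*SPARSE*/
   compute the kernel K; m ← |K|; g ← ⌊m/k⌋;
   put each of the m − (k−1)g largest items of K in its own bin;
   cut the rest of K into k−1 consecutive groups of g items;
   test every sparse vector to find the sparse patterns;
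   find a basic optimal solution, over the sparse patterns a, of
        min Σ y(a)  subject to  Σ y(a)·a ≥ (g,...,g),  y ≥ 0;
   pack the groups using ⌈y(a)⌉ bins of each pattern a;
   OUTPUT these bins and one bin for each item outside K;
END. /*SPARSE*/
```

**Theorem 2.**

1. *On lists with $u(L)\ge\lceil20/\epsilon\rceil^2$, the fit-test algorithm SPARSE achieves ratio $1-\epsilon$ in time $O(n\log(1/\epsilon))+2^{O(\log^2(1/\epsilon))}$.*
2. *The order of the exponent is tight. Let $\epsilon\le2^{-32}$, $n\ge1/\epsilon$ and $t=\lfloor\frac18\log(1/\epsilon)\rfloor$. A fit-test algorithm achieving ratio $1-\epsilon$ on all rich $n$-item lists makes at least $2^{t^2-1}-1$ fit tests in the worst case.*

**Proof of item 1.** There are $2^{O(\log^2k)}$ sparse vectors, and the linear program can be solved in time polynomial in their number. This gives the running time.

Since $m\ge k^2$, we have $g\ge k$. The number of kernel items set aside lies between $g$ and $g+k\le2m/k$.

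Let $s_i$ be the largest size in group $i$. Call a non-negative integer vector $a$ *safe* if $\sum_i a_i\le k$ and $s\cdot a\le1$. Every safe vector is a pattern.

Split the bins of an optimal packing of $K$ into parts of at most $k$ items, creating at most $m/k$ new bins. Let each grouped item take the place of the item $g$ positions before it in decreasing order. An item of group $i$ then replaces one of size at least $s_i$. Hence
$$(g,\dots,g)\text{ is a sum of at most }\beta(K)+m/k\text{ safe vectors.}\tag{2}$$

Let $p\ge0$ be an optimal dual solution of the linear program. Then $p\cdot a\le1$ for every sparse pattern $a$, and in particular $p_i\le1$. Put $q_i=\lfloor kp_i\rfloor$. We claim that
$$q\cdot a\le k\quad\text{for every safe vector }a.\tag{3}$$

Among the safe vectors with given values of $\sum_i a_i$ and $q\cdot a$, choose one minimizing $s\cdot a$. Break ties by taking the lexicographically largest. It suffices to show that this vector $a$ is sparse.

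If it is not, its support has more than $(k+1)^3$ subsets. Each has cardinality at most $k$ and $q$-sum at most $k^2$. So two distinct subsets $X,Y$ agree in both quantities. The vectors $a\pm(\mathbf 1_X-\mathbf 1_Y)$ are non-negative and have the same entry sum and $q$-value as $a$. If $s\cdot\mathbf 1_X\ne s\cdot\mathbf 1_Y$, one of them is safe and has smaller $s$-value. Otherwise both are safe, and one is lexicographically larger than $a$. Either case contradicts the choice of $a$, which proves (3).

By (2) and (3), the value of the linear program is
$$g\sum_i p_i\le\frac gk\sum_i(q_i+1)\le\beta(K)+\frac{2m}k .$$
Rounding up a basic solution adds fewer than $k\le m/k$ bins. With the items set aside, the excess over $\beta(K)$ is at most $5m/k\le20u(L)/k\le\epsilon u(L)$.

**Proof of item 2.** We have $t\ge4$. Put $d=2\cdot4^t$ and $w_i=td+i$ for $1\le i\le d$.

A sum of $t$ weights, with repetitions allowed, lies in $(t^2d,\ t^2d+td]$. A sum of fewer weights is at most $(t^2-1)d$, and a sum of more exceeds $t^2d+td$. So only $t$ weights can have the same sum as $t$ weights.

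Choose $(i_1,\dots,i_t)$ uniformly in $\{1,\dots,d\}^t$. There are fewer than $4^t$ non-negative integer vectors $a\ne(1,\dots,1)$ with $t$ entries summing to $t$. For each of them, the equality $\sum_j(a_j-1)i_j=0$ has probability at most $1/d$. Thus at least half of the tuples satisfy none of these equalities.

Such a tuple has distinct entries, as we see by taking for $a$ the permutations of $(2,0,1,\dots,1)$. Its set of entries satisfies (1) for every $N$, with $W$ equal to its own weight. There are at most $td$ possible weights. Hence some $W$ admits a family satisfying (1) with
$$|\mathcal F|\ge\frac{d^t}{2\,t!\,td}\ge2^{(2t+1)(t-1)-1-t^2/2}\ge2^{t^2},$$
where we used $t\cdot t!\le t^t\le2^{t^2/2}$.

Apply lemma 2 with $N=\lfloor n/(d+2)\rfloor$. Since $n\ge2^{8t}$, we have $Nd\ge n/2$, so the lists are rich. Moreover $P\le(t+1)d^2$, and therefore
$$\frac{N/(3P)}{u(L_S)}=\frac1{3Pd}\ge\frac1{24(t+1)2^{6t}}>2^{-8t}\ge\epsilon .$$
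An algorithm of ratio $1-\epsilon$ thus meets the hypothesis of lemma 2, and the bound follows. ∎

**Corollary 1.** *For every fixed $\kappa>0$, a polynomial-time fit-test algorithm achieves ratio $1-2^{-\kappa\sqrt{\log n}}$ on all sufficiently long rich lists. Conversely, let $\alpha>0$ and $\kappa>8\sqrt\alpha$. For every large $n$, a fit-test algorithm making at most $n^\alpha$ tests fails to achieve this ratio on some rich $n$-item list.*

**Proof.** Take $\epsilon=2^{-\kappa\sqrt{\log n}}$ in theorem 2. ∎

**Remark 1.** A polynomial-time fit-test algorithm therefore exceeds the optimum by $n^{1-o(1)}$ bins on some lists. With access to the sizes, the excess can be kept to $O(\log n)$ [8]. ∎

## 5 Arbitrary lists

When $u(L)$ is small, rounding a linear program loses too many bins. We begin with the extreme case, in which no bin may be lost.

**Lemma 3.** *A list $K$ of $m\ge1$ items has at most $(m+1)m^72^{u(K)}$ fitting subsets. It can be packed optimally with $O(m^92^{u(K)})$ tests in time $2^{O(m)}$.*

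**Proof.** Take the items in increasing order, and open a new bin whenever the next item does not fit in the current one. Let the resulting bins $B_1,\dots,B_s$ have cardinalities $n_1,\dots,n_s$. Then $\sum_j(n_j-1)\le u(K)$.

A fitting set has at most $n_j$ items in $B_j\cup\dots\cup B_s$, since $n_j+1$ such items would dominate $B_j$ together with the next item. In particular $n_1\ge\dots\ge n_s$.

Let $B_1,\dots,B_r$ be the bins with at least two items, and put $T_j=n_j+\dots+n_r$. Let $i$ be the first index $j\le r$ with $n_j\le T_j/10$, or $r+1$ if there is none. For $j<i$ we have $T_{j+1}<0.9\,T_j$ and $T_j\ge2$. Hence $(10/9)^{i-1}\le m$, and so $2^{i-1}\le m^7$.

We count the possible intersections of a fitting set with three parts of the list.

- With $B_1\cup\dots\cup B_{i-1}$, there are at most $m^7\,2^{\sum_{j<i}(n_j-1)}$.
- With $B_i\cup\dots\cup B_r$, there are at most $\sum_{l\le T_i/10}\binom{T_i}l\le2^{T_i/2}\le2^{\sum_{j\ge i}(n_j-1)}$, because the binary entropy of $1/10$ is below $1/2$.
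- With the remaining bins, there are at most $m+1$.

Multiplying gives the first claim. We find all fitting sets by starting from the empty set and testing every one-item extension of each set found. Dynamic programming over the subsets of $K$ then gives an optimal packing without further tests. ∎

The central step shows that $c$ spare bins divide the exponent of this running time by $c$, apart from a factor that will be negligible. Groups of $c$ items would give $m/c$ groups, but the usual dynamic program would still have $(c+1)^{m/c}$ states.

To reduce this number we use the halving method of Jansen and Rohwedder [12]. A group then needs few states, provided that a bin can hold only a few of its items. Smaller items need more states, and we compensate by placing them in larger groups, in the spirit of the geometric grouping of [14].

We use the following theorem of Beck and Fiala [1]: *real vectors of $\ell_1$-norm at most 1 can be given signs so that their sum has $\ell_\infty$-norm at most 2.*

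**Lemma 4.** *Let $K$ have $m\ge2$ items, let $1\le c\le m$ be an integer, and put $D=m/c$. A fit-test algorithm can pack $K$ into at most $\beta(K)+c$ bins with $m^{O(\sqrt D)}$ tests, in time $2^{O(D)}m^{O(\sqrt D)}$.*

**Proof.** Let $h\ge0$ be the least integer with $16^h\ge D$, so that $\sqrt D\le4^h<4\sqrt D$. Put
$$b_\ell=\Bigl\lfloor\frac c{2^{\ell+2}}\Bigr\rfloor\quad(0\le\ell<h),\qquad b_h=\Bigl\lceil\frac c2\Bigr\rceil,\qquad g_\ell=1+\sum_{j\le\ell}b_j4^j .$$
Then $\sum_\ell b_\ell\le c$. The following procedure fills the spare bins and divides the other items into *zones* $Z_0,\dots,Z_h$. If fewer items remain than an instruction asks for, it takes all of them.

```
BEGIN /*ZONES*/
   Q ← the items of K in decreasing order;
   FOR ℓ ← 0 TO h DO
      remove the first b_ℓ·4^ℓ items of Q and pack them 4^ℓ per bin;
      IF ℓ < h THEN
         WHILE the first 4^(ℓ+1) items of Q do not fit DO
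            move the first item of Q to Z_ℓ;
         OD
      ELSE move all of Q to Z_h;
      FI
      cut Z_ℓ into consecutive groups of g_ℓ items
         (the last group may be incomplete);
   OD
END. /*ZONES*/
```

At the start of round $\ell$, the first $4^\ell$ items of $Q$ fit. Hence so do any $4^\ell$ items of $Q$, and the removed items occupy at most $c$ feasible bins in total. Let $G_1,\dots,G_d$ be the groups, and put $\nu=(|G_1|,\dots,|G_d|)$.

**Step 1: $\nu$ is a sum of at most $\beta(K)$ patterns.** Number the items of $K$ in decreasing order. Exactly $g_\ell-1$ removed items precede any item of $Z_\ell$. In an optimal packing, let the item of rank $p$, if it lies in $Z_\ell$, take the place of the item of rank $p-g_\ell+1$.

This new rank is the item's rank among the grouped items, so no place is used twice. A group of $Z_\ell$ has at most $g_\ell$ items, so the replaced item is at least as large as every item of the group. Thus the vector of group counts in each bin is a pattern.

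**Step 2: finding the patterns.** For $\ell<h$,
$$\text{a fitting set contains fewer than }4^{\ell+1}\text{ items of }Z_\ell.\tag{4}$$
Indeed, $4^{\ell+1}$ items of $Z_\ell$ would dominate the set that failed the test when the last item entered $Z_\ell$.

So a pattern has $O(\sqrt D)$ items outside $Z_h$. Also $g_h\ge c\sqrt D/2$, so $Z_h$ has at most $2\sqrt D+1$ groups. This leaves $m^{O(\sqrt D)}$ candidate vectors, and we test them all. No further test will be made.

**Step 3: halving.** For a group $G_i\subseteq Z_\ell$ with $\ell<h$, put $R_i=4\cdot8^{\ell+1}$. For groups in $Z_h$, put $R_i=\infty$. Let $H=\lceil\log m\rceil$ and, for $0\le j\le H$, let
$$V_j=\bigl\{v\in\mathbb Z^d:\ 0\le v\le\nu,\ |v_i-\nu_i/2^j|\le R_i\text{ for all }i\bigr\}.$$

Delete from each pattern the coordinates of $Z_h$, and divide those of $Z_\ell$ by $8^{\ell+1}$. By (4), the resulting vector has $\ell_1$-norm at most $\sum_\ell2^{-(\ell+1)}\le1$.

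Given an even number of patterns with sum $v$, pair them and apply the Beck–Fiala theorem to the scaled differences, which have norm at most 2. The signs send one pattern of each pair to each of two halves. The sums of the halves differ by at most $R_i$ in coordinate $i$. So each is within $R_i/2$ of $v_i/2$. In particular, if $v\in V_j$, then both sums lie in $V_{j+1}$.

Pad the patterns of step 1 with zero vectors until there are $2^H$ of them, and halve repeatedly. We obtain a binary tree with root $\nu$ whose leaves are patterns and whose sums at depth $j$ lie in $V_j$.

For $v\in V_H$, let $F_H(v)$ be 0 if $v=0$, be 1 if $v$ is a non-zero pattern, and be $\infty$ otherwise. For $j<H$ and $v\in V_j$, compute
$$F_j(v)=\min\{F_{j+1}(v')+F_{j+1}(v''):\ v',v''\in V_{j+1},\ v'+v''=v\}.$$
The tree shows that $F_0(\nu)\le\beta(K)$. Tracing back the minima packs the groups into $F_0(\nu)$ bins. The time is polynomial in $m$ and $\max_j|V_j|$.

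**Step 4: counting the states.** Coordinate $i$ takes at most $M_i=\min\{|G_i|,2R_i\}+1$ values in $V_j$. Let $G_i$ be a complete group of $Z_\ell$ with $\ell<h$. We show that $\log M_i=O(|G_i|/c)$.

*Case 1: $b_\ell\ge1$.* Then $b_\ell\ge c/2^{\ell+3}$, so $g_\ell\ge c\,2^\ell/8$. Hence $\log M_i=O(\ell+1)=O(g_\ell/c)$.

*Case 2: $b_\ell=0$.* Then $g_\ell\ge c^2/64$. This is clear if $c<4$. Otherwise, the last $j<\ell$ with $b_j\ge1$ satisfies $2^{j+3}>c$, and $g_\ell\ge4^j$. Hence $\log M_i\le\log(g_\ell+1)=O(\sqrt{g_\ell})=O(g_\ell/c)$.

These groups together contribute a factor $2^{O(m/c)}$ to $|V_j|$. There are at most $h+2\sqrt D+1$ other groups, each contributing at most $m+1$. Therefore $|V_j|\le2^{O(D)}m^{O(\sqrt D)}$. ∎

To make the factor $m^{O(\sqrt D)}$ negligible, we replace long lists by samples.

**Lemma 5.** *Let $t\ge2$ be an integer and let $K$ have $m\ge t^3$ items. In time $O(m\log t)$, using only comparisons, one can select a sublist $K'$ of $t^2$ items with the following property. Any packing of $K'$ into at most $\beta(K')+t$ bins yields, in time $O(m)$, a packing of $K$ into at most $\beta(K)+4m/t$ bins.*

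**Proof.** Put $\rho=\lfloor m/t^2\rfloor$. Give their own bins to the $m-\rho t^2<m/t$ largest items. Cut the others, in decreasing order, into $t^2$ blocks of $\rho$ items. Let $K'$ contain the largest item of each block. Repeating a packing of $K'$ $\rho$ times packs all the blocks.

Let $K_1,\dots,K_t$ be the successive unions of $t$ consecutive blocks. For the bins $B$ of an optimal packing of $K$, consider the system
$$\sum_B|B\cap K_j|\,y_B=t\quad(1\le j<t),\qquad y\ge0 .$$
It is satisfied by $y_B=1/\rho$. A basic solution minimizing $\sum_By_B$ has fewer than $t$ positive entries. Rounding it up gives at most $\beta(K)/\rho+t$ copies of bins, which contain at least $t$ places for items of each $K_j$, $j<t$.

Put the $t$ items of $K'\cap K_{j+1}$ in the places for $K_j$, and those of $K'\cap K_1$ in their own bins. This shows that $\beta(K')\le\beta(K)/\rho+2t$. The packing obtained for $K$ therefore has at most $\beta(K)+3\rho t+m/t\le\beta(K)+4m/t$ bins. ∎

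We can now assemble the scheme.

```
BEGIN /*SCHEME*/
   k ← ⌈1/ε⌉; t ← 16k;
   compute the kernel K; m ← |K|;
   IF m ≥ t³ THEN
      select K′ by lemma 5 and pack it by lemma 4 with c = t;
      extend this packing to K by lemma 5;
   FI
   IF 4k ≤ m < t³ THEN pack K by lemma 4 with c = ⌊m/(4k)⌋; FI
   IF 0 < m < 4k THEN
      pack K by lemma 4 with c = 1;
      IF more than m − k bins are used THEN repack K by lemma 3; FI
   FI
   OUTPUT these bins and one bin for each item outside K;
END. /*SCHEME*/
```

The exponential time hypothesis (ETH) asserts that, for some $\gamma>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\gamma v})$. It is known to imply that, for some $\gamma>0$, Partition on $m$ numbers cannot be solved in time $2^{\gamma m}$ times a polynomial in the input length [9, 11]. Item 3 below is a direct consequence of this fact, included to show that the running time in item 1 is tight.

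**Theorem 3.**

1. *The fit-test algorithm SCHEME achieves ratio $1-\epsilon$ on every list. It runs in time $O(n\log(1/\epsilon))+2^{O(1/\epsilon)}$ and makes $O(n\log(1/\epsilon)+\epsilon^{-9}2^{1/\epsilon})$ tests.*
2. *Let $\epsilon\le1/3$ and $n\ge1/\epsilon+2$. A fit-test algorithm achieving ratio $1-\epsilon$ on all $n$-item lists makes at least $\epsilon^22^{1/\epsilon}/4-1$ fit tests in the worst case.*
3. *Under ETH, there is $\gamma>0$ such that no deterministic scheme, even with full access to the sizes, achieves ratio $1-\epsilon$ in time $2^{\gamma/\epsilon}$ times a polynomial in the input length.*

**Proof.** For item 1, write $u=u(L)=u(K)$. If $m=0$, the output is optimal. Otherwise $u\ge1$, so $m\ge2$, and we distinguish two cases.

*Case 1: $m\ge4k$.* By lemmas 4 and 5, the excess over the optimum is at most $m/(4k)\le u/k\le\epsilon u$.

*Case 2: $m<4k$.* The first packing has excess at most 1. If it uses at most $m-k$ bins, then $u\ge k$ and the excess is at most $\epsilon u$. Otherwise $u\le k$, and lemma 3 finds an optimal packing with $O(k^92^k)$ tests in time $2^{O(k)}$.

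Every application of lemma 4 has $O(k^3)$ items and $D\le16k$. It therefore takes time $2^{O(k)}$ and makes $2^{O(\sqrt k\log k)}=O(2^k)$ tests. Lemmas 1 and 5 take time $O(n\log k)$. This proves item 1.

For item 2, put $d=\lceil1/\epsilon\rceil-1\ge2$, $N=1$ and $w_i=i$. The $2^d-1$ non-empty subsets of $\{1,\dots,d\}$ have at most $d(d+1)/2$ different sums. So some sum $W$ is shared by a family $\mathcal F$ with
$$|\mathcal F|\ge2^d/d^2\ge\epsilon^22^{1/\epsilon}/2 .$$
Condition (1) holds because $N=1$ and the weights are positive. The lists of lemma 2 have $u=d<1/\epsilon$, so ratio $1-\epsilon$ requires an optimal packing. Lemma 2 now gives the bound.

For item 3, take an instance of Partition with $m$ numbers, none exceeding half of their sum, and scale the sum to 2. With $\epsilon=1/m$ we have $\epsilon u<1$. The scheme then packs optimally, and so decides the instance. ∎

**Corollary 2.** *For every fixed $\kappa>0$, a polynomial-time fit-test algorithm achieves ratio $1-1/(\kappa\log n)$ on all lists of $n\ge2$ items. No polynomial-time fit-test algorithm achieves ratio $1-o(1/\log n)$. Under ETH, no deterministic polynomial-time algorithm does.*

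**Proof.** The first claim follows from item 1 of theorem 3, with $\epsilon=\min\{1/2,\ 1/(\kappa\log n)\}$. For the second, suppose that the algorithm makes at most $n^\alpha$ tests, and apply item 2 with $1/\epsilon=(\alpha+1)\log n$.

For the third, fix $\theta>0$ and pad a scaled Partition instance on $m$ numbers to $n=\lceil2^{\theta m}\rceil$ items by adding items of size 1. This leaves $u<m$ unchanged. For large $m$, a packing of ratio $1-o(1/\log n)$ is then optimal. We would solve Partition in time $2^{O(\theta m)}$ times a polynomial, for every $\theta>0$, contrary to ETH. ∎

**Remark 2.** Let $c\ge1$, and take $\epsilon=\min\{1/2,c/m\}$, where $m>0$ is the size of the kernel. Then SCHEME uses at most $\beta(L)+c$ bins and runs in time $O(n\log n)+2^{O(u(L)/c)}$. ∎

**Remark 3.** The analysis of SCHEME uses only two facts: single items fit, and fitting is preserved under domination. Item 1 of theorem 3 therefore holds for every feasibility rule with these properties. One example is bin-packing with a limit on the number of items per bin. ∎

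## 6 Conclusions

The information used by first-fit-decreasing suffices to go far beyond the ratios $3/4$ and $7/9$ of [4], and we have determined how far. In polynomial time, the limit is $1-\Theta(1/\log n)$ on arbitrary lists and $1-2^{-\Theta(\sqrt{\log n})}$ on rich lists. Under ETH, reading the sizes does not let a deterministic algorithm pass the first limit. It does allow one to pass the second [8, 14].

Three questions remain open. First, the base 2 is exact for the number of tests, but we have not determined the best base for the running time. Second, when one spare bin is allowed, lemma 4 uses $2^{O(\sqrt n\log n)}$ tests, while theorem 2 shows only that $2^{\Omega(\log^2n)}$ are needed. Third, the hidden-bin bounds do not cover the load comparisons made by best-fit. Comparisons between sums are known to decide subset-sum with polynomially many queries [13], so the number of tests may behave quite differently in that model.
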